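# Finite Horizon Approximation of Average Cost Optimal Policies: How Often Is the Geometric Bound Attained?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Markov control process with compact action sets that satisfies the usual continuity hypotheses and a weighted Dobrushin condition with constant $\beta<1$. The stationary policy taken from the $n$-stage problem is known to lose $O(\beta^n)$ in average cost. We write this loss as $R_n\beta^n$ and ask which sequences $(R_n)$ a single process can produce. On Borel spaces every bounded positive sequence occurs, up to a constant factor. If the transition laws available at each state form a norm compact set, then $R_n\to0$. If these sets have affine dimension at most $d$, and the invariant probabilities are dominated by a measure that integrates the weight, then $\sum R_n^{(d+1)/2}<\infty$. This exponent is exact, already for $2d+1$ states. If the state space is finite and the transition law has a common component of mass $1-\beta$, then $\sum R_n<\infty$ whatever $d$ is. The same is true of discounted value iteration on a finite state space.

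**Key words.** Markov control process, average cost, value iteration, rolling horizon, Dobrushin condition, packing of convex caps.

## 1 INTRODUCTION

A standard ergodicity hypothesis for an average cost Markov control process (MCP) with transition law $p$ is

$$\|p(\cdot|x,a)-p(\cdot|x',a')\|_v\le\beta\,[v(x)+v(x')] \tag{1}$$

for all admissible state-action pairs, where $\beta<1$ and $\|\cdot\|_v$ is the total variation norm with weight $v$. For $v\equiv1$ this is Dobrushin's condition. The weighted form goes back to Kartashov (1985) and allows unbounded costs. Let $f_n$ be the stationary policy that always takes the first decision of an optimal $n$-stage policy. Gordienko, Minjárez-Sosa and Montes-de-Oca, cited below as GMM, derived from (1) the estimate

$$0\le J(f_n)-\rho_*\le C\beta^n, \tag{2}$$

where $J$ is the average cost and $\rho_*$ its optimal value. In their Remark 17 they suggest that the rate cannot be improved.

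Such a statement has two readings. One may choose a bad model separately for each horizon. Or one may fix the model and ask *at how many horizons it can be nearly as bad as (2) allows*. This paper answers the second question. Put

$$R_n:=\beta^{-n}[J(f_n)-\rho_*],\qquad \mathcal P(x):=\{p(\cdot|x,a):a\in A(x)\}.$$

Under (1) and the compactness and continuity hypotheses of Sections 2 and 3, we obtain the following.

| Additional hypothesis | $(R_n)$ belongs to |
|---|---|
| none (this is (2)) | $\ell^\infty$ |
| each $\mathcal P(x)$ is norm compact | $c_0$ |
| each $\mathcal P(x)$ has affine dimension at most $d$, and the invariant probabilities are dominated (Assumption 4) | $\ell^{(d+1)/2}$ |
| finitely many states, $v\equiv1$, and $p\ge(1-\beta)\nu$ for a probability $\nu$ | $\ell^1$ |

Each line is best possible. Every positive nonincreasing sequence in the indicated space is, up to a constant factor, a lower bound for $(R_n)$ in some model of the class. So the suggestion of GMM is correct for general Borel models, but no fixed model with countably many states attains the rate.

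The last two lines separate two hypotheses that give the same bound (2). With finitely many states, the minorization forces $\sum R_n<\infty$. Under Dobrushin's condition this can fail with five states. We also show that domination cannot be dropped from the third line. For bounded costs under the minorization, the critical exponent without it is

$$\max\Big\{\frac{d+1}2,\ \frac{\log(d+1)}{\log(1/\beta)}\Big\}.$$

For bounded costs, estimates of type (2) appear in Hernández-Lerma (1989) and Hernández-Lerma and Lasserre (1990). Tightness examples for greedy policies, such as those of Williams and Baird (1993), are tuned to one value of the error and belong to the first reading. With finitely many states and actions, value iteration eventually selects optimal actions (Shapiro (1968)), after a time that depends on the gaps between actions.

Faster rates are known under further structure. Morton and Wecker (1977) use the subdominant eigenvalue of a unique optimal policy. Lee (2026) uses mixing of the optimal dynamics. Wang, Blanchet and Glynn (2026) use growth and margin conditions on the action values. Our upper bounds need no gap, uniqueness or curvature, and the constant in Theorem 7 does not depend on the number of actions. We know of no earlier summability result for these losses.

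The proofs start from one observation. An action that causes a loss of order $\beta^n$ at horizon $n$ must be separated by a hyperplane from the actions used at much longer horizons. We count such actions with the cap argument from the approximation of convex bodies (Dudley (1974), Bronshtein and Ivanov (1975)). The proof of the $\ell^1$ result splits the states as in the theory of undiscounted value iteration (Schweitzer and Federgruen (1977), Akian and Gaubert (2003)). Our finite-state example borrows from Vigeral (2013) the idea of creating oscillations through competing small transition probabilities.

Sections 2 and 3 give the model and the assumptions. Section 4 contains the lemmas and Section 5 the theorems. The extremal examples are constructed in Section 6.

## 2 CONTROL MODEL

The model is $(X,A,A(x),p,c)$. The state space $X$ and the action space $A$ are Borel spaces. Each set $A(x)\subset A$ is nonempty and compact, and $\mathcal K=\{(x,a):a\in A(x)\}$ is Borel. The transition law $p$ is a stochastic kernel on $X$ given $\mathcal K$, and the cost $c$ is measurable on $\mathcal K$.

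A stationary policy is a measurable map $f$ with $f(x)\in A(x)$. The average cost of an arbitrary policy $\pi$ is

$$J(x,\pi)=\limsup_{n\to\infty}\frac1nE^\pi_x\sum_{t=0}^{n-1}c(x_t,a_t).$$

We write $\mu(u)=\int u\,d\mu$, $\ pu(x,a)=\int u(y)p(dy|x,a)$ and $P_fu(x)=pu(x,f(x))$. The $n$-stage value functions are given by $v_0=0$ and $v_n=Tv_{n-1}$, where

$$Tu(x)=\min_{a\in A(x)}\{c(x,a)+pu(x,a)\}.$$

Throughout, $f_n$ is any measurable minimizer in $Tv_{n-1}$. All results hold for every choice of these minimizers.

## 3 ASSUMPTIONS

Fix a measurable weight $v:X\to[1,\infty)$. Let $L_v^\infty$ be the space of measurable functions with $\|u\|_v=\sup|u|/v<\infty$. For a signed measure put $\|\mu\|_v=|\mu|(v)$. The first two assumptions are always in force.

**Assumption 1.** We have $0\le c(x,a)\le v(x)$, and $c$ is lower semicontinuous (l.s.c.) in $a$. For every $u\in L_v^\infty$, the function $pu(x,a)$ is continuous in $a$.

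**Assumption 2.** Inequality (1) holds with $\beta\in(0,1)$, and $\|p(\cdot|x^*,a^*)\|_v<\infty$ for some $(x^*,a^*)\in\mathcal K$.

Up to normalization these are the hypotheses of GMM. They imply that each stationary policy $f$ has a unique invariant probability $\mu_f$ (Lemma 2). The remaining assumptions are used only where stated.

**Assumption 3.** For every $x$, the differences of elements of $\mathcal P(x)$ span a linear space of dimension at most $d$, where $d\ge1$. We put $q:=(d+1)/2$.

**Assumption 4.** There is a measure $\lambda$ with $\lambda(v)<\infty$ such that $\mu_f\le\lambda$ for all stationary $f$.

**Assumption 5.** We have $v\equiv1$ and $p=(1-\beta)\nu+\beta Q$, where $\nu$ is a fixed probability and $Q$ is a stochastic kernel.

**Remark 1.** Assumption 3 holds if there are at most $d+1$ states, or at most $d+1$ actions at each state, or if $a\in\mathbb R^d$ enters $p$ affinely. Assumption 4 holds if $X$ is finite, or if all the laws $p(\cdot|x,a)$ are bounded by such a $\lambda$. Assumption 5 implies Assumption 2.

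## 4 PRELIMINARIES

A measurable function on $\mathcal K$ that is l.s.c. in $a$ has a measurable minimum over $A(x)$ and a measurable minimizer (Rieder (1978)). We use this without further comment. Assumption 2 gives

$$pv(x,a)\le\beta v(x)+(1-\beta)B,\qquad B:=\frac{\beta v(x^*)+\|p(\cdot|x^*,a^*)\|_v}{1-\beta}. \tag{3}$$

Following Hairer and Mattingly (2011), define

$$|u|_*:=\sup_{x,y}\frac{|u(x)-u(y)|}{v(x)+v(y)}.$$

The first lemma collects known facts (compare GMM, Sections 4 and 5).

**Lemma 2.** *(a) If $\mu(X)=0$ and $\|\mu\|_v<\infty$, then $|\mu(u)|\le\|\mu\|_v|u|_*$ for $u\in L_v^\infty$.*

*(b) There are a constant $\rho_*$ and a function $\phi\in L_v^\infty$, unique up to an additive constant, with $T\phi=\phi+\rho_*$. Moreover, $|\phi|_*\le(1-\beta)^{-1}$ and $|\phi-v_n|_*\le\beta^n|\phi|_*$.*

*(c) Each stationary $f$ has a unique invariant probability $\mu_f$, and*

$$|P_f^ku(x)-\mu_f(u)|\le\beta^k|u|_*\,[v(x)+B].$$

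*(d) Put $D(x,a):=c(x,a)+p\phi(x,a)-\phi(x)-\rho_*$, so that $\min_aD(x,a)=0$. Then $\rho_*$ is the optimal average cost. For stationary $f$, the cost $J(f)=J(x,f)$ does not depend on $x$, and*

$$J(f)-\rho_*=\int D(x,f(x))\,\mu_f(dx).$$

**Proof.** The closed intervals with centers $u(x)$ and radii $|u|_*v(x)$ meet pairwise, so they have a common point. Hence $|u|_*=\min_t\|u-t\|_v$. This gives (a), and shows that $|\cdot|_*$ is a complete norm on $L_v^\infty$ modulo constants.

Let $a$ attain $Tu'(x)$ and let $a'$ attain $Tu(y)$. By (a) and (1),

$$(Tu-Tu')(x)-(Tu-Tu')(y)\le p(u-u')(x,a)-p(u-u')(y,a')\le\beta[v(x)+v(y)]\,|u-u'|_*.$$

Thus $T$ is a $\beta$-contraction for $|\cdot|_*$. Since $|T0|_*\le1$, (b) follows.

In the same way, $|P_f^ku(x)-P_f^ku(y)|\le\beta^k|u|_*[v(x)+v(y)]$. Integrating in $y$ against $p(\cdot|x,f(x))$ shows that the $k$-step laws are Cauchy in $\|\cdot\|_v$. Their limit $\mu_f$ does not depend on $x$, is the unique invariant probability, and has $\mu_f(v)\le B$ by (3). Integrating against $\mu_f$ gives (c).

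Finally, for every policy,

$$E_x^\pi\sum_{t<n}c(x_t,a_t)=n\rho_*+\phi(x)-E_x^\pi\phi(x_n)+E_x^\pi\sum_{t<n}D(x_t,a_t),$$

and $E^\pi_xv(x_n)$ is bounded in $n$ by (3). This gives (d). ∎

Call an action *conserving* if $D(x,a)=0$. Define the normalized local loss

$$r_n(x):=\beta^{-n}D(x,f_n(x)),\qquad\text{so that}\qquad R_n=\mu_{f_n}(r_n). \tag{4}$$

**Lemma 3.** *(a) Fix $x$ and put $p_n=p(\cdot|x,f_n(x))$. There are functions $g_n$ with $|g_n|_*\le|\phi|_*/\beta$ such that*

$$(p_n-p_m)(g_n)\ge r_n(x)-\beta^{m-n}r_m(x),\qquad m>n. \tag{5}$$

*Moreover, $0\le r_n(x)\le2|\phi|_*v(x)$.*

*(b) Let $v\equiv1$ and $p=\nu_0+\beta Q$, where $\nu_0$ is a fixed finite measure and $Q$ is a possibly signed kernel. Define $w_0=\phi$ and*

$$w_n(x)=\max_{a\in A(x)}\{Qw_{n-1}(x,a)-\beta^{-n}D(x,a)\}. \tag{6}$$

*Then $f_n(x)$ attains the maximum in (6).*

**Proof.** By the definition of $D$,

$$\phi(x)+\rho_*-v_n(x)=\max_a\{p(\phi-v_{n-1})(x,a)-D(x,a)\},$$

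and $f_n(x)$ attains the maximum. Put $g_n=\beta^{-n}(\phi-v_{n-1})$. Comparing $f_n(x)$ with $f_m(x)$ gives (5). Comparing it with a conserving action, and using (1) with $x'=x$, gives $r_n(x)\le2\beta v(x)|g_n|_*$.

In case (b), the displayed identity shows by induction that $\phi-v_n-\beta^nw_n$ is constant. The two maximization problems therefore have the same solutions. ∎

The next lemma counts the solutions of (5) in finite dimension. Here $|\cdot|$ is the Euclidean norm.

**Lemma 4.** *Let $y_j,\ell_j\in\mathbb R^d$ and $s_j\in[0,1]$, $j\ge1$, satisfy $|y_j|\le1$, $|\ell_j|\le1$ and*

$$\ell_j\cdot(y_j-y_i)\ge s_j-4^{j-i}s_i,\qquad i>j.$$

*Then $\sum_js_j^q\le24^q$, where $q=(d+1)/2$.*

**Proof.** Call $j$ *dominant* if $s_j>0$ and $s_i\le2^{i-j}s_j$ for all $i>j$. For such $j$, the unit vector $e_j=\ell_j/|\ell_j|$ satisfies $e_j\cdot(y_j-y_i)\ge s_j/2$ for all $i>j$. Consider the cap

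$$C_j=\{z:\ |z-y_j|\le1,\ \ e_j\cdot(z-y_j)>1-s_j/2\}.$$

If $i>j$ and $|z-y_i|\le1$, then $e_j\cdot(z-y_j)\le1-s_j/2$. So the caps of the dominant indices are pairwise disjoint. They all lie in the ball of radius 2.

Let $\omega_d$ be the volume of the unit ball, with $\omega_0=1$. A cap of height $t\le1$ contains a cone of height $t$ and base radius $\sqrt t$, so its volume is at least $\omega_{d-1}t^q/d$. As $\omega_d\le2\omega_{d-1}$, we get

$$\sum_{j\ \mathrm{dominant}}(s_j/2)^q\le d\,2^{d+1}=d\,4^q.$$

For any $j$ with $s_j>0$, an index $i\ge j$ maximizing $2^{-i}s_i$ is dominant, and $s_j\le2^{j-i}s_i$. Hence the sum of all $s_j^q$ is at most twice the sum over dominant indices. It is therefore at most $2d\,8^q\le24^q$. ∎

The following converse will be used in the examples.

**Lemma 5.** *Let $1\ge b_1\ge b_2\ge\dots>0$ and $\sum b_k^q<\infty$. There are a bounded sequence $y_k\in\mathbb R^d$ and vectors $z_k\in\{1\}\times[0,1]^{d-1}$ such that*

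$$z_k\cdot(y_k-y_j)\ge b_k/8,\qquad j>k. \tag{7}$$

**Proof.** Split the indices into consecutive blocks. If block $i$ starts at index $k$, put $\alpha_i=b_k$ and $M_i=\lceil\alpha_i^{-1/2}\rceil$, and let the block contain $M_i^{d-1}$ indices.

We claim that $\sum\alpha_i<\infty$. If $\alpha_{i+1}\ge\alpha_i/2$, block $i$ contributes at least $2^{-q}\alpha_i$ to $\sum b_k^q$. Otherwise $\alpha_i\le2(\alpha_i-\alpha_{i+1})$, and these differences have a finite sum.

As $k$ runs through block $i$, let $t_k$ run through the grid $\{0,1/M_i,\dots,1-1/M_i\}^{d-1}$. Put

$$H_k=\sum_{l\ge i}\alpha_l,\qquad z_k=(1,t_k),\qquad y_k=(H_k-|t_k|^2/2,\ t_k).$$

Then $z_k\cdot(y_k-y_j)=H_k-H_j+|t_k-t_j|^2/2$. If $j$ lies in a later block, this is at least $\alpha_i\ge b_k$. If $j$ lies in the same block, it is at least $1/(2M_i^2)\ge\alpha_i/8\ge b_k/8$. ∎

## 5 MAIN RESULTS

Lemma 3(a) and (4) already give (2). Compactness in norm is enough to improve it.

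**Theorem 6.** *Suppose that Assumptions 1 and 2 hold and that every $\mathcal P(x)$ is compact for $\|\cdot\|_v$. Then $J(f_n)-\rho_*=o(\beta^n)$. The compactness is automatic if $X$ is countable.*

**Proof.** Suppose that $r_n(x)\ge\varepsilon>0$ for infinitely many $n$. Pass to a subsequence of these along which $p_n$ converges in norm. Let $n\to\infty$ and $m-n\to\infty$ in (5), along this subsequence. The left side tends to zero, while the right side is at least $\varepsilon-o(1)$. Hence $r_n(x)\to0$ for each $x$.

Put $h_n=\sup_{m\ge n}r_m$ and $Mu(x)=\max_apu(x,a)$. The functions $h_n\in L_v^\infty$ decrease to zero. By dominated convergence and Dini's theorem, so do $Mh_n$, and by induction so do $M^kh_n$ for each fixed $k$. Lemma 2(c) gives

$$R_n\le M^kh_n(x^*)+2\beta^k|\phi|_*[v(x^*)+B].$$

Let $n\to\infty$ and then $k\to\infty$.

If $X$ is countable, Assumption 1 and Scheffé's lemma make $a\mapsto p(\cdot|x,a)$ norm continuous. ∎

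**Theorem 7.** *Suppose that Assumptions 1, 2 and 3 hold, and put $\kappa=\lceil\log4/\log(1/\beta)\rceil$. Then for every $x$,*

$$\Big(\sum_{n\ge1}r_n(x)^q\Big)^{1/q}\le48\sqrt d\;\kappa^{1/q}\,|\phi|_*\,v(x). \tag{8}$$

*If Assumption 4 also holds, then*

$$\Big(\sum_{n\ge1}\Big[\frac{J(f_n)-\rho_*}{\beta^n}\Big]^q\Big)^{1/q}\le\frac{48\sqrt d\;\kappa^{1/q}\lambda(v)}{1-\beta}. \tag{9}$$

**Proof.** We may assume that $|\phi|_*>0$. Fix $x$, and let $E$ be the span of the differences of elements of $\mathcal P(x)$. By the theorem of John (1948), $E$ can be identified with a subspace of $\mathbb R^d$ so that $|y|\le\|y\|_v\le\sqrt d\,|y|$. With the notation of Lemma 3, put

$$y_n=\frac{p_n-p_1}{2\beta v(x)},\qquad \ell_n(y)=\frac{\beta\,y(g_n)}{\sqrt d\,|\phi|_*}\quad(y\in E),\qquad s_n=\frac{r_n(x)}{2\sqrt d\,|\phi|_*v(x)}.$$

Then $|y_n|\le1$ by (1), and $s_n\le1$ by Lemma 3. By Lemma 2(a), $\ell_n$ is represented by a vector of length at most 1. Inequality (5) becomes

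$$\ell_n(y_n-y_m)\ge s_n-\beta^{m-n}s_m.$$

Since $\beta^\kappa\le1/4$, Lemma 4 applies along each residue class modulo $\kappa$. Thus $\sum s_n^q\le\kappa\,24^q$, which is (8).

Under Assumption 4 we have $R_n\le\lambda(r_n)$. Now (9) follows from (8), Minkowski's integral inequality and Lemma 2(b). ∎

On a finite state space, the minorization removes the dependence of the exponent on the dimension.

**Theorem 8.** *Suppose that $X$ is finite and Assumptions 1 and 5 hold. Then*

$$\sum_{n\ge1}\beta^{-n}[J(f_n)-\rho_*]<\infty.$$

**Proof.** By (4), it suffices to show that $\sum_nr_n(x)<\infty$ for each $x$. We use only the recursion (6), in which $Q$ is now stochastic. Since $\min_aD(x,a)=0$, all values of $w_n$ lie between $\min w_0$ and $\max w_0$. Let $Q_n$ be the matrix $Q(\cdot|x,f_n(x))$. Then $w_n=Q_nw_{n-1}-r_n$. In particular $r_n$ is bounded, and $D(x,f_n(x))\to0$.

Let $S=|X|$, $k=S!$ and $h_n=w_n-w_{n-k}$. Using the policy $f_n$ at stage $n-k$ gives $w_{n-k}\ge Q_nw_{n-k-1}-\beta^kr_n$. Hence

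$$h_n+(1-\beta^k)r_n\le Q_nh_{n-1},\qquad n>k. \tag{10}$$

Put $m_n=\max_xh_n(x)^+$. The partial sums of $\sum_nh_n(x)$ telescope and are bounded. So (10) proves the theorem once we know that $\sum m_n<\infty$.

*Step 1.* Let $Y$ be the set of states that are recurrent for the matrix $Q_f$ of some policy $f$ using only conserving actions. We show that $e_n:=\max_Y|h_n|$ is summable.

Fix such an $f$ and a recurrent class $C$ of $Q_f$, with invariant probability $\pi$. By (6), $u_n:=w_n-Q_fw_{n-1}\ge0$. Also $\pi(u_n)=\pi(w_n)-\pi(w_{n-1})$. Since $w_n$ is bounded and $\pi$ is positive on $C$, the sequence $\max_Cu_n$ is summable. On $C$ we have

$$h_{n+k}=(Q_f^k-I)\Big(Q_f^nw_0+\sum_{j=1}^nQ_f^{n-j}u_j\Big)+\sum_{j=0}^{k-1}Q_f^ju_{n+k-j}.$$

The period of $C$ divides $k$, so $(Q_f^k-I)Q_f^n$ tends to zero geometrically on $C$. A convolution of summable sequences is summable, and therefore $\sum_n\max_C|h_n|<\infty$. Finitely many such classes cover $Y$.

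*Step 2.* Every nonempty $U\subset X\setminus Y$ contains a state $x_U$ at which all conserving actions satisfy $Q(U|x_U,a)<1$. Otherwise $U$ would be closed under a conserving policy and would meet $Y$.

The l.s.c. function $D(x_U,a)+1-Q(U|x_U,a)$ is thus positive on the compact set $A(x_U)$. So there is $\eta\in(0,1)$ such that $Q_n(U|x_U)\le1-\eta$ for all such $U$ and all large $n$.

Start with $U=X\setminus Y$ and remove the states $x_U$ one at a time. For large $n$, each removed state leads under $Q_n$, with probability at least $\eta$, to $Y$ or to a state removed earlier. Consequently a chain moving by $Q_n,Q_{n-1},\dots$ reaches $Y$ within $S$ steps with probability at least $\eta^S$.

By (10), $h_{n-t}(x_t)$ is a submartingale along this chain. Stopping it at $Y$ or at time $S$ gives, for large $n$,

$$m_n\le(1-\eta^S)\,m_{n-S}+\sum_{t=0}^Se_{n-t}.$$

Summing over $n$ and using Step 1 gives $\sum m_n<\infty$. ∎

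**Corollary 9.** *Consider a discounted MCP with discount factor $\beta$, finitely many states, compact action sets, bounded l.s.c. cost and continuous transition law $Q$. Let $f_n$ be the greedy policies of value iteration, started from any function. Let $V_{f_n}$ and $V_*$ be their discounted costs and the optimal cost. Then*

$$\sum_n\beta^{-n}\|V_{f_n}-V_*\|_\infty<\infty.$$

**Proof.** Let $v_n$ be the discounted iterates and put $D=c+\beta QV_*-V_*$. Then $w_n=\beta^{-n}(V_*-v_n)$ satisfies (6). The proof of Theorem 8 applies, and $\|V_{f_n}-V_*\|_\infty\le(1-\beta)^{-1}\max_xD(x,f_n(x))$. ∎

On an infinite state space, different policies $f_n$ can steer the process to different states. Without Assumption 4 this produces a second exponent.

**Theorem 10.** *Suppose that Assumptions 1, 3 and 5 hold. Then $\sum R_n^\gamma<\infty$ whenever $\gamma\ge(d+1)/2$ and $(d+1)\beta^\gamma<1$.*

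**Proof.** Let $h_1,\dots,h_N\ge0$ be measurable functions with $\sum_nh_n\le H$. For fixed $x$, the matrix with entries $Q_{f_m}h_n(x)$ is nonnegative, has row sums at most $H$, and has rank at most $d+1$. It thus has at most $d+1$ nonzero eigenvalues, each of modulus at most $H$. Taking the trace,

$$\sum_nQ_{f_n}h_n(x)\le(d+1)H.$$

By (8), $H:=\sup_x\sum_nr_n(x)^\gamma$ is finite. Iterating the last inequality and using Jensen's inequality, we get

$$\sum_n\big[\nu(Q_{f_n}^kr_n)\big]^\gamma\le(d+1)^kH.$$

Since $\mu_f=(1-\beta)\sum_k\beta^k\nu Q_f^k$, the $\ell^\gamma$ norm of $(R_n)$ is at most $H^{1/\gamma}\sum_k\beta^k(d+1)^{k/\gamma}<\infty$. ∎

The last theorem shows that these exponents are exact. It is proved by Examples 12–15.

**Theorem 11.** *Fix $\beta\in(0,1)$ and $d\ge1$, and let $q=(d+1)/2$. In each case below there is a model satisfying Assumptions 1 and 2 with $v\equiv1$ and having the stated properties. The constant $C$ is positive.*

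*(a) Given a bounded positive sequence $(b_n)$: Assumption 5 holds and $R_n=Cb_n$ for all $n$. If $b_n\to0$, the sets $\mathcal P(x)$ are norm compact.*

*(b) Given a positive nonincreasing sequence $(b_n)\in\ell^q$: $X$ is countable, Assumptions 3, 4 and 5 hold, and $R_n\ge Cb_n$ for all $n$. For $d=1$, three states suffice.*

*(c) Given a sequence as in (b): $X$ has $2d+1$ states, Assumptions 3 and 4 hold, and $R_{n_k}\ge Cb_k$ for some horizons $n_1<n_2<\cdots$.*

*(d) $X$ is countable, each state has at most $d+1$ actions, Assumption 5 holds, and $\sum R_n^\gamma=\infty$ for every $\gamma>0$ with $(d+1)\beta^\gamma>1$.*

Taking $d=2$ and $b_k=1/k$ in (c) shows that Theorem 8 fails, with five states, if the minorization is replaced by Dobrushin's condition.

## 6 Remarks and examples

In each example we prescribe $p=\nu_0+\beta Q$, a bounded function $\phi$, and a bounded function $D$ that is continuous in $a$ with $\min_aD(x,a)=0$. The cost is then

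$$c=\rho_*+\phi-p\phi+D,$$

with the constant $\rho_*$ large enough to make $c\ge0$. Thus $\phi$ and $D$ are those of Lemma 2, and the policies $f_n$ can be read from (6). Scaling $c$ to get $c\le1$ changes only the constant $C$.

Unless stated otherwise, a state has one action and $\phi=D=0$ there. The set $\{1,2,\dots,\infty\}$ carries its usual compact topology. We may assume that $b_n\le1$.

**Example 12** *(part (a)).* Let $X=\{o\}\cup[0,1)$ and $\nu_0=(1-\beta)\delta_o$. Let $\varrho_1,\varrho_2,\dots$ be the Rademacher functions. On $[0,1)$ put $\phi=\varrho_1$ and let $Q$ be the map $x\mapsto2x\bmod1$. Then $w_{n-1}=\varrho_n$ on $[0,1)$.

At $o$ the actions are $k\in\{1,2,\dots,\infty\}$. For finite $k$, the law $Q$ has density $1+b_k\varrho_k$ on $[0,1)$, and $D=b_k\beta^k/2$. For $k=\infty$, the density is 1 and $D=0$. Assumption 1 holds by Bessel's inequality, and the law is norm continuous in $k$ if $b_k\to0$.

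In (6), action $n$ has value $b_n/2$, while every other action has value at most zero. Hence $f_n(o)=n$. Since $\mu_f(o)=1-\beta$, we get $R_n=(1-\beta)b_n/2$.

The next two examples share a construction at a distinguished state $o$. Take $y_k$ and $z_k$ from Lemma 5. Let $\Gamma$ be the diameter of $\{y_k\}$ in the $\ell^1$ norm, and put $\varepsilon_k=b_k/(16\Gamma)$. Given horizons $n_1<n_2<\cdots$ and a small $\varepsilon>0$, let $A(o)$ be the closure of the set of pairs

$$(y_k,\Delta_k),\qquad \Delta_k=\varepsilon\beta^{n_k}b_k/32.$$

For $(y,\Delta)\in A(o)$ put

$$D=\Delta,\qquad Q=Q^0+\varepsilon\sum_{i=1}^dy^{(i)}\zeta_i,$$

where $Q^0$ is fixed and the $\zeta_i$ are signed measures of mass zero. The limit points of the sequence $(y_k,\Delta_k)$ are conserving actions, and they also satisfy (7) in place of $y_j$. Suppose that

$$|\zeta_i(w_{n_k-1})-z_k^{(i)}|\le\varepsilon_k\qquad\text{for all }i\text{ and }k. \tag{11}$$

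Then at stage $n_k$ the term $Qw_{n_k-1}$ is larger for action $k$, by at least $\varepsilon b_k/16$, than for any later or limiting action. The penalty of action $k$ in (6) is only $\varepsilon b_k/32$. So the chosen action has index at most $k$. Since $(\Delta_k)$ decreases,

$$r_{n_k}(o)\ge\varepsilon b_k/32. \tag{12}$$

**Example 13** *(part (b)).* Let $X$ consist of $o$, a state $*$, and the pairs $(i,m)$ with $1\le i\le d$ and $m\ge0$. Put $\nu_0=(1-\beta)\delta_o$. Under $Q$, the state $*$ is absorbing and $(i,m)$ moves to $(i,m+1)$. Put $\phi(i,m)=z^{(i)}_{m+1}$, so that $w_{n-1}(i,0)=z_n^{(i)}$.

Let $Q^0$ be uniform on $\{*,(1,0),\dots,(d,0)\}$, and let $\zeta_i=\delta_{(i,0)}-\delta_*$. For small $\varepsilon$ the kernel $Q$ is stochastic, and (11) holds with $n_k=k$. As $\mu_f(o)=1-\beta$, (12) gives the assertion. Assumption 4 holds because $\mu_f(i,m)\le\beta^m$.

If $d=1$, then $z_n\equiv1$, and the states $(1,m)$ can be merged into one.

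**Example 14** *(part (c)).* With finitely many states, the vectors $z_k$ cannot be stored in $\phi$. We make value iteration generate them.

Let $X=\{o\}\cup\{(i,\pm):1\le i\le d\}$. Put $S=2d+1$, $\eta=(1-\beta)/(2S)$ and $\theta=1-\eta$. Every $Q(\cdot|x,a)$ will have the form $\theta\mu-\eta\mu'$, with $\mu$ and $\mu'$ probabilities. Let $\nu_0$ be the uniform measure of total mass $1-\beta(\theta-\eta)$. Then $p=\nu_0+\beta Q$ is stochastic, all its entries are at least $\eta$, and (1) holds with $v\equiv1$.

At $o$ take $Q^0=\theta\,\mathrm{Unif}(X)-\eta\delta_o$ and $\zeta_i=(\delta_{(i,+)}-\delta_{(i,-)})/2$. For small $\varepsilon$, the resulting $Q$ has the required form. At the other states $Q$ will not charge $o$, so the values of $w_n$ there do not depend on $A(o)$.

At $(1,\pm)$ put $\phi=\pm1$ and $Q=\theta\delta_{(1,\pm)}-\eta\delta_{(1,\mp)}$. Then $w_n(1,\pm)=\pm1$ for all $n$. For $|t|\le1$, let $\sigma_t$ be the probability on these two states with $\sigma_t(\phi)=t$.

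At $(i,\pm)$, $i\ge2$, the actions are $j\in\{1,2,\dots,\infty\}$, with

$$Q=\theta\big[(1-s_j)\delta_{(i,\pm)}+s_j\,\sigma_{\pm z_j^{(i)}}\big]-\eta\,\delta_{(i,\mp)},\qquad D=\Delta_j'.$$

Here $s_\infty=\Delta'_\infty=0$, and the numbers $s_j,\Delta'_j\in(0,1/j)$ are chosen below. These laws form a set of affine dimension at most $2\le d$.

On $X\setminus\{o\}$, the map (6) is nonexpansive in the supremum norm and preserves the bound $|w|\le1$. Action $j$ can gain at most $2s_j$ over action $\infty$. Let $w^{[k]}$ be the solution of (6) when only the actions $1,\dots,k,\infty$ are allowed. It follows that

$$|w_n-w_n^{[k]}|\le2n\sup_{j>k}s_j\qquad\text{on }X\setminus\{o\}. \tag{13}$$

Suppose that $s_j$, $\Delta'_j$ and $n_j$ have been chosen for $j<k$. Choose $s_k\in(0,1/k)$ with $s_k\le\varepsilon_j/(4n_j)$ for all $j<k$. For the moment put $\Delta_k'=0$.

For large $n$, the actions $j<k$ have penalties $\beta^{-n}\Delta'_j>2$ and are not used. From then on, for each $i\ge2$, the deviations $\xi_\pm=w^{[k]}_n(i,\pm)\mp z_k^{(i)}$ evolve by

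$$\xi_\pm\longmapsto\theta\max\{\xi_\pm,\,(1-s_k)\xi_\pm\}-\eta\,\xi_\mp.$$

This map shrinks the Euclidean norm by a fixed factor less than 1. Indeed, if $\xi_+,\xi_-\ge0$, the squared norm is multiplied by at most $\theta^2+\eta^2<1$. Otherwise the map acts by one of three symmetric matrices. For each of them, the matrix of absolute values is irreducible and has row sums at most 1, with one sum less than 1. Its spectral norm is therefore less than 1.

Hence we can choose $n_k>n_{k-1}$ such that all the deviations at time $n_k-1$ are less than $\varepsilon_k/2$ in absolute value. By continuity this remains true when $\Delta_k'$ is given a sufficiently small positive value. This completes the induction.

By (13) and the choice of the $s_j$, condition (11) holds in the full model. Since $\mu_f(o)\ge\eta$, (12) yields $R_{n_k}\ge\eta\varepsilon b_k/32$.

**Example 15** *(part (d)).* For each $k\ge1$ take a full $(d+1)$-ary tree of height $k$. Let $\nu$ give its root the mass $6/(\pi k)^2$, and put $\nu_0=(1-\beta)\nu$. At an inner node the action selects a child, to which $Q$ moves, and $D=0$.

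To each leaf $l$ of the $k$-th tree assign an interval $I_l=\{n_l-k,\dots,n_l\}$ of positive integers. Choose these intervals disjoint over all leaves of all trees. The leaf has two actions. The first has $D=0$ and leads under $Q$ to an absorbing state $*$. The second has $D=\beta^{n_l}/2$ and leads to the start of a separate path $(l,0)\to(l,1)\to\cdots$, on which $\phi(l,m)=\mathbf 1\{m+1\in I_l\}$. Then

$$w_n(l)=\big(\mathbf 1\{n\in I_l\}-\beta^{n_l-n}/2\big)^+,$$

which is positive exactly when $n\in I_l$.

At a node of height $h\le n$, the value $w_n$ is the maximum of $w_{n-h}$ over the leaves below it. Thus $f_{n_l}$ leads from the root to $l$ and takes the second action there. This gives $R_{n_l}\ge C\beta^k/k^2$ for each of the $(d+1)^k$ leaves of the $k$-th tree. So $\sum R_n^\gamma=\infty$ if $(d+1)\beta^\gamma>1$.

This completes the proof of Theorem 11. ∎

**Remark 16.** Theorem 7 is not asymptotic, and it is informative even for finite action sets. By (8), the number of horizons with $r_n(x)\ge\varepsilon|\phi|_*v(x)$ is at most $\kappa(48\sqrt d/\varepsilon)^{(d+1)/2}$, however many actions there are and however small their gaps. In contrast, our proof of Theorem 8 gives a sum that depends on the model. We do not know whether that sum can be bounded in terms of $|X|$ and $\beta$ alone.

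**Remark 17.** The exponent in Theorem 7 is exact as a function of $d$. We have not determined it exactly as a function of the number of states $S$. Theorem 7 gives the exponent $S/2$. For $S\ge4$ and $\beta<1/(S-1)$, a variant of Example 14 shows that it cannot be lowered below $(S-1)/2$.

To see this, take $d=S-2$ and the states $o,(1,\pm),2,\dots,d$. Let $\nu_0$ be uniform with total mass $1+\beta$, and let every $-Q$ be a probability. All entries of $p$ are then bounded away from zero, and (1) holds. Put $Q=-\delta_{(1,\pm)}$ at $(1,\pm)$, and

$$Q=-(1-s_j)\delta_i-s_j\,\sigma_{z_j^{(i)}}\qquad\text{at }i\ge2.$$

In the inductive step, the deviation $\xi=w^{[k]}_n(i)-(-1)^nz_k^{(i)}$ now evolves by $\xi\mapsto-\xi+s_k\xi^+$, and so tends to zero. The rest of the argument is unchanged if we choose $n_k$ odd, $Q^0=-\mathrm{Unif}(X)$, the same $\zeta_1$, and $\zeta_i=\delta_i-\sigma_0$ for $i\ge2$.
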